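\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\alg}{\texttt{LACB}}
\newcommand{\DA}{\mathrm{DA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\hat\mu}

\title{\textbf{Competing Bandits in General Non-Stationary Matching Markets:\\ Sharper Regret without a Black Board or a Known Drift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ decentralized agents who compete for $k$ arms over $T$ rounds, while every mean reward drifts by at most $\delta$ per round. For serial dictatorships with known $\delta$, a black board and gaps of size $\Delta$, Ghosh et al.\ (2022) bound the regret due to drift by $O(T(k\delta\log T)^{2/3}/\Delta^2)$. We propose Leases and Audits for Competing Bandits (\alg), which lowers this to $O(Tk\delta\log T/\Delta^3)$. The guarantee holds for arbitrary preferences of the arms, against the agent-optimal stable matching of each round, and it allows gaps to vary and to vanish. The black board can be replaced by ordinary collision feedback at a lower-order cost. If $\delta$ is unknown, the same bound holds with $\delta$ replaced by $\max\{\delta,T^{-1/2}\}$, and the exponent $1/2$ is the best possible. A lower bound for algorithms that track changes shows that the dependence on the drift and the gaps is tight.
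\end{abstract}

\section{Introduction}

Participants in a two-sided market often learn their preferences by being matched, and these preferences change while they learn. \citet{ghosh} modeled this with competing bandits whose means drift slowly. Their algorithm, \texttt{DNCB}, assumes that all arms rank the agents identically (serial dictatorship) and that the drift is known. It also uses a black board. For more than two agents, they remove the board only when a blocked agent is told who blocked it and the drift is $k$ times smaller. They list unknown drift and general markets as open problems. In this paper we resolve both, remove the board without extra feedback, and improve the rate.

\textbf{Model Overview:} There are $N$ agents and $k\ge N$ arms. Each arm has its own fixed ranking of the agents. In each round every agent pulls an arm, and every arm accepts its favorite applicant. An agent sees only whether it was accepted and, if so, a noisy reward. Each mean moves by at most $\delta$ per round. The benchmark is the agent-optimal stable matching of the current round.

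\textbf{Why is this model challenging?} A small error by one agent can cost another agent a constant amount per round, so single-agent regret guarantees do not suffice. Information may also flow in one direction only, because an agent that every arm ranks first is never blocked. The agents therefore cannot agree on a common estimate of $\delta$. Finally, who can signal to whom depends on which arms are occupied, and this changes with the matching.

\subsection{Our Contributions}

\subsubsection{Algorithms}
\alg{} settles the market from the top, one group of agents at a time. A settled group holds its arms for a \emph{lease}, whose length is its estimated gap divided by its estimated drift. Random restarts, called \emph{audits}, expose drift estimates that are too small. For gaps $\Delta\ge(k\delta\log T)^{1/3}$ and $T\ge1/\delta$, the results compare as follows.
\begin{center}
\begin{tabular}{lll}
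\hline
 & \texttt{DNCB} & \alg{} (Theorem~\ref{thm:main}, Lemma~\ref{lem:board})\\
\hline
Regret & $T(k\delta\log T)^{2/3}/\Delta^2$ & $Tk\delta\log T/\Delta^3$\\
Regret of a top-ranked agent & $T(k\delta\log T)^{2/3}/\Delta$ & $Tk\delta\log T/\Delta^2$\\
Market & serial dictatorship & arbitrary\\
Without a board & extra feedback, drift $\delta/k$ & adds $TN^2k\delta\log\log T/\Delta^2$\\
Unknown $\delta$ & not covered & same order if $\delta\ge T^{-1/2}$\\
\hline
\end{tabular}
\end{center}
For instance, with constant gaps and known $\delta=1/T$, the bound falls from about $T^{1/3}$ to $\log T$.

\subsubsection{Technical novelty}
Each agent keeps a private drift estimate, which may be too small. We show that in all but a few rounds, even its outdated estimates of the means have errors that are a small fraction of the \emph{current} gaps. This is enough to certify the stable matching. Leases end on a dyadic grid, so restarts requested by different groups can be counted together, with no factor of $N$.

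\subsubsection{Lower bounds}
In a serial dictatorship, the two terms of our bound for the agent of rank $r$ are tight up to factors of order $k/(r-1)$ and $k/(k-r)$, among algorithms that track changes (Theorem~\ref{thm:lower}). Both factors are constant for $r=k/2$. We do not close the gap in $k$ for other ranks.

\section{Related work}

\paragraph{Bandits and Matching Markets}
\citet{liu} formulated the stationary problem, and \citet{ucbd3} gave upper and lower bounds for decentralized serial dictatorships. For general stationary markets, \citet{zhang} and \citet{kongli} obtain agent-optimal regret $O(k\log T/\Delta^2)$. We borrow from \citet{zhang} the ideas of settling the market in layers and of signaling through deliberate collisions. \citet{wangli} and \citet{kongwangli} sharpen the dependence on $k$; when $\delta=0$ and $k\gg N$, their bounds can be better than ours. \citet{basu} certifies stable matchings from partial rankings. For changing markets, \citet{muthirayan} give a centralized algorithm with agent-pessimal regret $\tilde O(\sqrt{ST}/\Delta^2)$. It needs a uniform gap, and $S$ counts all changes of the means, so $S$ can be of order $T$ under drift. Other work treats observed contexts \citep{parikh,lin} or arrivals and departures with fixed means \citep{chen}. To our knowledge, the bound of \citet{ghosh} is the best earlier one for drifting decentralized markets.

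\paragraph{Non-Stationary Bandits}
Trusting a gap $\Delta$ for $\Delta/\delta$ rounds is the idea behind \texttt{SnoozeIt} \citep{snooze}, on which \texttt{DNCB} is built. For one agent and known $\delta$, accounting for regret separately at each gap scale goes back to contextual zooming \citep{slivkins}. Random re-exploration is the standard way to adapt to unknown changes \citep{auer,weiluo}, and \citet{suk} uses it to reach the single-agent minimax rate without knowing $\delta$. Our lower bounds adapt change-of-measure arguments of \citet{garivier} and \citet{ucbd3}.

\paragraph{Notation:} We write $[n]=\{1,\dots,n\}$, $x\vee y=\max\{x,y\}$ and $L=\log T$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Powers of two may have negative exponents. A minimum of gaps over an empty set equals $1$.

\section{Problem Setup}

Let $N\le k\le T$, $k\ge2$ and $T\ge16$. The agents know $N,k,T$ and the round number. Each arm has a fixed strict ranking of the agents, which they need not know. If arm $a$ accepts agent $i$ in round $t$, the agent receives $\mu_{i,a,t}+\xi_{i,a,t}$, where the $\xi_{i,a,t}$ are independent, centered and $1$-sub-Gaussian. A blocked agent receives $0$ and learns that it was blocked. The means lie in $[0,1]$, are fixed in advance, and satisfy $|\mu_{i,a,t+1}-\mu_{i,a,t}|\le\delta\le1$.

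For agents $P$, arms $F$ with $|F|\ge|P|$, and values $\nu$, let $\DA(P,F;\nu)$ be the output of agent-proposing deferred acceptance, with ties broken by arm index. It is the agent-optimal stable matching \citep{gale}, whatever the order of proposals \citep{mcvitie}. Put $m_t=\DA([N],[k];\mu_{\cdot,\cdot,t})$. Let $y_{i,t}$ be the mean of the arm that accepts $i$ in round $t$, or $0$ if $i$ is blocked. The regret on an interval $I\subseteq[T]$ is
\[
R_i(I)=\sum_{t\in I}\E\big[\mu_{i,m_t(i),t}-y_{i,t}\big],\qquad R_i=R_i([T]).
\]
Our upper bounds hold even if each summand is replaced by the \emph{loss} $(\mu_{i,m_t(i),t}-y_{i,t})\vee0$.

The \emph{top tier} of $(P,F)$ is the smallest nonempty $Q\subseteq P$ such that every arm of $F$ ranks all of $Q$ above all of $P\setminus Q$. It is unique, since such sets are prefixes of any one arm's ranking. Letting $Q$ propose first shows that $\DA(P,F;\nu)$ consists of $\DA(Q,F;\nu)$ together with deferred acceptance on the remaining agents and arms. Starting from $([N],[k])$ and repeatedly removing the top tier with its $m_t$-partners splits the agents into the \emph{layers} of round $t$. Let $F_{j,t}$ be the set of arms that remain when the layer of $j$ is reached. In a serial dictatorship, layer $r$ is the agent of rank $r$.

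\section{Warm-up: \alg{} with $2$ agents}

We first describe the algorithm informally when all arms prefer Agent 1 to Agent 2.

\paragraph{Agent 1:} It runs successive elimination until one arm leads by a margin $\gamma$. It then leases that arm for about $\gamma/\delta$ rounds and announces the deadline.

\paragraph{Agent 2:} While Agent 1 is undecided, Agent 2 samples all arms. \citet{ghosh} call this forced exploration. Afterwards it runs elimination on the remaining arms and takes its own lease. The deadline of Agent 1 restarts both agents, whereas that of Agent 2 restarts only Agent 2.

\subsection{Problem Complexity: Stable Gaps}

We define the gaps for a general market.

\begin{definition}
The gap of agent $j$ in round $t$ is
\[
g_{j,t}=\min\big\{|\mu_{j,a,t}-\mu_{j,m_t(j),t}|:\ a\in F_{j,t}\setminus\{m_t(j)\}\big\}.
\]
Let $\Gamma_{i,t}$ be the minimum of $g_{j,t}$ over the layer of $i$ and all earlier layers. The \emph{external gap} $G_{i,t}$ is the minimum over the earlier layers only if $i$ is alone in its layer, and equals $\Gamma_{i,t}$ otherwise.
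\end{definition}

Thus $\Gamma_{i,t}\le G_{i,t}$, and in a serial dictatorship $G_{r,t}=\min_{j<r}g_{j,t}$. Only comparisons with the stable partner matter. The dynamic gap of \citet{ghosh} is instead a minimum over all pairs of arms.

\subsection{Regret Guarantee}

\begin{theorem}[2 agent \alg]\label{thm:two}
Suppose $\delta$ is known, a black board is available, and $g_{j,t}\ge\Delta_j$ for $j=1,2$ and all $t$. Then
\[
R_1\lesssim\frac{kL}{\Delta_1}\Big(1+\frac{T\delta}{\Delta_1}\Big),\qquad
R_2\lesssim\frac{kL}{\Delta_1^2}\Big(1+\frac{T\delta}{\Delta_1}\Big)+\frac{kL}{\Delta_2}\Big(1+\frac{T\delta}{\Delta_2}\Big).
\]
\end{theorem}

Each term is the cost of one exploration times the number of leases. The theorem is a special case of Theorem~\ref{thm:main}(a), with $q=0$.

\section{\alg{} Algorithm with $N$ competing agents}

Agents coordinate in \emph{meetings} of $q$ rounds. With a black board and known rankings of the arms, $q=0$. (In a serial dictatorship, the initialization below reveals the ranking.) Section~\ref{sec:board} implements meetings with neither. For $\ell\ge1$, set
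\[
\eps_\ell=2^{-\ell},\quad \eta_\ell=\frac{\eps_\ell}{64},\quad
n_\ell=\frac{\lceil10L\rceil}{\eta_\ell^{2}}+2^\ell\Big\lceil \frac qk\Big\rceil,\quad
\sigma_\ell=2kn_\ell+q,\quad S_\ell=\sum_{h=1}^{\ell}\sigma_h .
\]

\textbf{Initialization.} In round $u\le N$, agents without an identifier pull arm $1$ and the others pull arm $2$. The agent accepted by arm $1$ takes identifier $u$. If $\delta$ is known, let $\delta_0$ be the least power of two that is at least $\delta\vee T^{-2}$; there are no audits. If $\delta$ is unknown, let $\delta_0$ be the least power of two that is at least $T^{-1/2}$. The agent with identifier $1$ then marks each round after initialization as an audit, independently with probability $\delta_0$, and sends the list to everyone (Lemma~\ref{lem:board}).

\textbf{State.} There is a list of \emph{settled groups}, each of which is the top tier of the market left by its predecessors. Settled agents pull their assigned arms, and so they are never blocked. The other agents $P$ run a \emph{session} (Algorithm~\ref{algo}) on the free arms $F$. The first session involves everyone.

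\textbf{Drift estimates.} An estimate is stored as a triple $(\hmu,\ell,s)$: its value, its stage, and the starting round of its session. Agent $j$ keeps $d_j$, the least power of two $d\ge\delta_0$ such that any two of its estimates of the same arm satisfy
\begin{equation}\label{eq:cons}
|\hmu-\hmu'|\le\eta_\ell+\eta_{\ell'}+d\,\big(\max\{s+S_\ell,\,s'+S_{\ell'}\}-\min\{s,s'\}\big).
\end{equation}

\begin{algorithm}[t]
\caption{A session of \alg{} starting in round $s$}\label{algo}
Initially no agent is \emph{restricted}. For stages $\ell=1,2,\dots$:

\smallskip
\textbf{\texttt{Explore}} (two halves of $kn_\ell$ rounds). In round $t$, the agent of $P$ with identifier $u$ pulls its scheduled arm $1+((u+t)\bmod k)$. A restricted agent with active set $A$ does so only if that arm is in $A$. Otherwise it pulls the smallest arm of $A$ in the first half, and the second smallest in the second half.

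\smallskip
\textbf{\texttt{Estimate}}. For each $a\in F$ (each $a\in A$, if restricted), agent $j$ takes the first half in which none of its $n_\ell$ scheduled pulls of $a$ was blocked, and lets $\hmu_{j,a}$ be their average reward. It updates $d_j$.

\smallskip
\textbf{\texttt{Meet}} ($q$ rounds). While $P\ne\emptyset$, let $Q$ be the top tier of $(P,F)$ and $\pi=\DA(Q,F;\hmu)$. For $j\in Q$ let
\[
\hat g_j=\min\Big\{1,\ \min_{a\in F\setminus\{\pi(j)\}}|\hmu_{j,a}-\hmu_{j,\pi(j)}|\Big\}.
\]
A restricted agent uses $A$ in place of $F$ for $\pi$, $\hat g_j$ and rule 2. Apply the first rule that fits.
\begin{enumerate}[itemsep=2pt,topsep=3pt]
\item \emph{Time-out.} If $d_jS_{\ell+1}>\eta_\ell$ for some $j\in Q$, leave the loop. The agents of $P$ start a new session after this stage.
\item \emph{Continue.} If $\hat g_j\le\eps_\ell$ for some $j\in Q$, leave the loop and go to stage $\ell+1$. If $Q=\{j\}$, then $j$ is restricted in that stage, with active set $\{a\in F:\hmu_{j,a}\ge\hmu_{j,\pi(j)}-\eps_\ell\}$.
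\item \emph{Settle.} Let $\gamma_j=\eps_\ell$ if $j$ is restricted and $\gamma_j=\hat g_j$ otherwise. Let $B$ be the largest power of two that is at most $\min_{j\in Q}\gamma_j/(64d_j)$. Let $D$ be the least multiple of $B$ with $D\ge s+B$. All of $P$ record the deadline $D$ if it is earlier than every pending deadline. The group $Q$ settles on $\pi$. Remove $Q$ from $P$ and $\pi(Q)$ from $F$.
\end{enumerate}
\end{algorithm}

\textbf{Restarts.} When a recorded deadline arrives, those who recorded it delete it and start a new session. They are the group that created it and all agents below that group. At an audit, everyone deletes all deadlines and starts a new session. Audits take precedence over deadlines, and deadlines over time-outs. An interrupted stage is discarded, including its effect on $d_j$.

These rules are consistent. The pending deadlines of any agent in $P$ are exactly those created by the currently settled groups, so all of $P$ hold the same list. A group is dissolved by its time $D$ even if $D$ was not recorded. At most one agent is restricted, it has at least two active arms, and it is never blocked while exploring. It blocks others on a given arm in at most one half, so all the estimates exist.

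\subsection{Regret Guarantee}

For an interval $I$, define
\[
\rho(x)=\frac{\delta}{x}+\frac1{|I|},\qquad
\eps_*=(kL\delta)^{1/3}\vee\Big(\frac{kL}{|I|}\Big)^{1/2},\qquad \bar x=x\vee\eps_* .
\]
Here $\rho(x)$ is the rate at which a gap $x$ must be measured again, and $\eps_*$ is the order of the smallest measurable gap. Let
\begin{equation}\label{eq:phi}
\Phi_i(\delta,I)=\sum_{t\in I}\left[\frac{kL}{\bar G_{i,t}^{\,2}}\,\rho(\bar G_{i,t})+\frac{kL+q}{\bar\Gamma_{i,t}}\,\rho(\bar\Gamma_{i,t})\right].
\end{equation}

\begin{theorem}[$N$ agent \alg]\label{thm:main}
For all rankings of the arms, all means with drift at most $\delta$, and every agent $i$:
\begin{enumerate}[label=(\alph*)]
\item If $\delta$ is known, then $R_i(I)\lesssim\Phi_i(\delta,I)$ for every interval $I\subseteq[T]$.
\item If $\delta$ is unknown, then $R_i\lesssim\Phi_i(\delta\vee T^{-1/2},[T])$.
\end{enumerate}
\end{theorem}

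\paragraph{Discussion:} \textbf{\textit{Different terms.}} The first term of \eqref{eq:phi} is the cost of forced exploration. The second is the cost of the agent's own elimination and of meetings. No lower bound on the gaps is assumed, so the stable matching may change any number of times.

\textbf{\textit{Comparison with \texttt{DNCB}.}} Take a serial dictatorship with $q=0$, $I=[T]$ and $\eps_*\le1$. Theorem 2 of \citet{ghosh} charges at least $kL(1/\lambda[r]+1/\lambda[r-1]^2)$ to each block of length $\asymp1/\rho(\eps_*)$, where $\lambda[j]$ is the smallest dynamic gap of agent $j$ in the block. We read $\lambda[r-1]$ as a minimum over all higher-ranked agents, as their accompanying text indicates and as the lower bound of \citet{ucbd3} requires. The means move by $O(\eps_*)$ within a block, and also within the averaging window of any dynamic gap above $\eps_*$. Hence $\lambda[j]\lesssim\bar g_{j,t}$ throughout the block, and their bound is at least of order
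\[
\sum_{t}\left[\frac{kL}{\bar G_{r,t}^{\,2}}\,\rho(\eps_*)+\frac{kL}{\bar\Gamma_{r,t}}\,\rho(\eps_*)\right].
\]
Theorem~\ref{thm:main}(a) replaces the worst-case rate $\rho(\eps_*)$ by the rate at the actual gap $x$. So it is never worse in order, and for $T\ge1/\delta$ it gains a factor of order $\bar x/\eps_*$ in each summand.

\section{\alg{} without Black Board}\label{sec:board}

\begin{lemma}\label{lem:board}
Suppose agents do not know the rankings of the arms and observe only their own outcomes. A meeting can be implemented in $q=O(N^2k\log\log T)$ rounds. The audit list can be sent in $O(N\sqrt T\log T)$ rounds, except on an event of probability at most $1/T$.
\end{lemma}

The reason is that a top tier can reach every unsettled agent through collisions on free arms, so settled agents never need to take part. With this $q$, both parts of Theorem~\ref{thm:main} hold for a fully decentralized algorithm. For fixed $N$ we have $q=o(kL)$, so the order of the bound is unchanged as $T\to\infty$.

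\section{Lower Bounds}

Consider a serial dictatorship with standard Gaussian noise. Let $\nu$ be a stationary instance with $\nu_{j,j}=\frac12$ and $\nu_{j,a}=\frac12-\Delta_{j,a}$ for $a\ne j$, where $0<\Delta_{\min}\le\Delta_{j,a}\le\frac12$. For $a>j$, put $b=\lceil\Delta_{j,a}/\delta\rceil$. A \emph{bump} of $(j,a)$ changes only that mean, on a window of $5b$ rounds. The mean rises linearly by $2\Delta_{j,a}$ over $2b$ rounds, stays there for $b$ rounds, and returns over $2b$ rounds. Its drift is at most $\delta$.

\begin{theorem}\label{thm:lower}
Let $10/T\le\delta\le\Delta_{\min}$. Consider any algorithm, possibly centralized and knowing $\delta$. Suppose that for every bump of every pair $(j,a)$, with window $J$, it has $R_j(J)\le M$ both on $\nu$ and on the bumped instance. Then on $\nu$, every agent $r$ has
\[
R_r\ge\frac{T\delta}{80}\,\log\Big(\frac{\Delta_{\min}^2}{8\delta M}\Big)
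\left[\sum_{j<r}\frac{\min_{a\ne r}\Delta_{r,a}}{\Delta_{j,r}^3}+\sum_{a>r}\frac1{\Delta_{r,a}^2}\right].
\]
\end{theorem}

\paragraph{Discussion:} Fix $\nu$, let $\delta=T^{-\beta}$ with $0<\beta<1$, and let $T\to\infty$. Ignoring a bump costs order $1/\delta$. Say that an algorithm \emph{tracks changes} if $M\le\delta^{-c}$ for some fixed $c<1$. \alg{} with known $\delta$ does, because Theorem~\ref{thm:main}(a) gives $M=\tilde O(|J|\eps_*)=\tilde O(\delta^{-2/3})$. For every such algorithm the logarithm is of order $L$, with a constant depending on $\beta$ and $c$.

If the higher agents have gaps $\Delta$ and agent $r$ has gaps $\frac12$, the lower bound is of order $(r-1)T\delta L/\Delta^3$, against our $kT\delta L/\Delta^3$. With the gaps exchanged, it is of order $(k-r)T\delta L/\Delta^2$, against our $kT\delta L/\Delta^2$.

\begin{proposition}\label{prop:adapt}
Let $\beta>1/2$. No algorithm that is not given $\delta$ satisfies $R_1=\tilde O(\Phi_1(\delta\vee T^{-\beta},[T]))$ for all $\delta$ and all instances.
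\end{proposition}

\section{Conclusion and open problems}

Decentralized agents can track the agent-optimal stable matching of any drifting market, at a cost linear in the drift wherever the gaps are measurable. They need not know the drift when it is at least $T^{-1/2}$. Three questions remain: (a) whether $k$ can be replaced by $N$ in the first term of \eqref{eq:phi}; (b) what the exact dependence on the gaps is for unknown $\delta<T^{-1/2}$; and (c) what happens when the rankings of the arms also change.

\clearpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Technical Preliminaries}

The first lemma is the stable improvement cycle argument of \citet{erdil}. We include the proof for completeness.

\begin{lemma}\label{lem:inv}
Let $m=\DA(Q,F;\nu)$. If each agent prefers the same set of arms to its $m$-partner under $\nu$ and under $\nu'$, then $\DA(Q,F;\nu')=m$.
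\end{lemma}

\begin{proof}
Say that $j$ \emph{desires} $a$ if it prefers $a$ to $m(j)$. This relation is the same under both profiles, so $m$ is stable under $\nu'$. Let $m'=\DA(Q,F;\nu')$ and suppose $J=\{j:m'(j)\neq m(j)\}$ is nonempty. Each $j\in J$ desires $m'(j)$, by the optimality of $m'$. By the stability of $m$, that arm is occupied under $m$, necessarily by a member of $J$. Hence $m'(J)=m(J)$.

For $a\in m(J)$, let $v(a)$ be the favorite of $a$ among the agents desiring it. Then $v(a)\in J$, since otherwise $(v(a),a)$ would block $m'$. So $a\mapsto m(v(a))$ maps $m(J)$ into itself and has a cycle. Give each arm $a$ of the cycle to $v(a)$. The agents who move gain under $\nu$. An agent who prefers an arm to its new partner desires that arm, so the arm ranks it below the arm's new holder. The new matching is therefore stable under $\nu$, contradicting the optimality of $m$.
\end{proof}

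Fix the agent $i$ and write $\Gamma_t=\Gamma_{i,t}$ and $G_t=G_{i,t}$.

\begin{lemma}\label{lem:lip}
For $X\in\{\Gamma,G\}$ we have $|X_t-X_u|\le2\delta|t-u|$.
\end{lemma}

\begin{proof}
By symmetry it suffices to show $X_u\ge X_t-2\delta|t-u|$ when the right side is positive. In that case, every comparison in the definition of $X_t$ has the same sign in round $u$. Applying Lemma~\ref{lem:inv} layer by layer, the layers entering $X_t$ and their partners are the same in round $u$. The next layer is then also the same set of agents. So $X_u$ is a minimum over the same comparisons, each of which has moved by at most $2\delta|t-u|$.
\end{proof}

\paragraph{Good event.} Let $\mathcal E$ be the event that, for all $j,a,\ell$, the average of $\xi_{j,a,t}$ over every progression in $[T]$ with $n_\ell$ terms and step $k$ is at most $\eta_\ell$ in absolute value. There are at most $T^4$ such averages, and each violates the bound with probability at most $2T^{-5}$. Thus the failure of $\mathcal E$, or of the transmission of the audit list, contributes $O(1)$ regret. From now on we fix noise values in $\mathcal E$ and analyze the process in which all agents know all audits. Only the audits remain random.

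Let $\hat\delta=\delta\vee\delta_0$, and let $d$ be the least power of two that is at least $\hat\delta$. On $\mathcal E$, inequality \eqref{eq:cons} holds for this $d$, so $d_j\le d$ always. It suffices to bound the expected loss by $O(\Phi_i(\hat\delta,I))$, where $I=[T]$ in part (b). Indeed, doubling the drift changes $\Phi_i$ by at most a constant factor, and $T^{-2}/x\le1/|I|$ for $x\ge\eps_*$. Below, $\rho$, $\eps_*$ and $\Phi=\Phi_i$ are defined with $\hat\delta$.

\paragraph{Critical stage.} Put $\kappa=kL+q$ and $\sigma(x)=kL/x^2+q/x$. The definitions give
\[
\sigma_\ell\asymp\sigma(\eps_\ell),\qquad \tfrac32\sigma_\ell\le\sigma_{\ell+1}\le4\sigma_\ell,\qquad S_\ell\le3\sigma_\ell .
\]
Let $H$ be the largest $\ell\ge1$ with $S_{\ell+1}\le\min\{\eta_\ell/d,|I|\}$.

If there is no such $\ell$, then $\kappa\rho(1)\gtrsim1$. Each summand of $\Phi$ is then $\gtrsim1$, by its second term if $\eps_*\le1$ and by its first term otherwise. The theorem is trivial in that case.

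So assume $H$ exists, and put $\eps=\eps_H$, $\theta=\eta_H=\eps/64$ and $W=\sigma_{H+1}$. From the definition and maximality of $H$, and from $S_{H+1}\ge kL/\eps^2$,
\begin{equation}\label{eq:H}
dS_{\ell+1}\le\theta\le\eta_\ell\ \ (\ell\le H),\qquad S_H\le2W,\qquad W\asymp\sigma(\eps)\gtrsim1/\rho(\eps),\qquad\eps\ge\eps_* .
\end{equation}
In particular, no time-out occurs in the first $H$ stages.

Consider a group $Q$ that settles in stage $\ell$, and let $\gamma_Q=\min_{j\in Q}\gamma_j$. The number $\eta_\ell/\max_{j\in Q}d_j$ is a power of two and is at most $B$. It is at least $S_{\ell+1}$, because there was no time-out. If $\ell\le H$, it is also at least $S_{H+1}$ by \eqref{eq:H}. Hence
\begin{equation}\label{eq:B}
B\ge S_{(\ell\vee H)+1},\qquad B\ge\frac{\gamma_Q}{128\,d},\qquad s+B\le D<s+2B .
\end{equation}

\subsection{Most rounds are accurate}

For $a\in F_{j,t}\setminus\{m_t(j)\}$ let $w_{j,a,t}=|\mu_{j,a,t}-\mu_{j,m_t(j),t}|$, and let $w_{j,m_t(j),t}=g_{j,t}$. Let $d_j(t)$ be the value of $d_j$ given by the stages completed before round $t$.

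\begin{definition}
Round $t$ is \emph{accurate} if, for every agent $j$, every $a\in F_{j,t}$ and every estimate $(\hmu,\ell,s)$ of $a$ made by $j$ in a stage completed before $t$,
\begin{equation}\label{eq:acc}
|\hmu-\mu_{j,a,t}|\le\underbrace{\eta_\ell+d_j(t)(t-s)}_{\text{the \emph{radius} of the estimate}}+\frac{w_{j,a,t}}{15}+4\theta .
\end{equation}
Let $Z$ be the number of inaccurate rounds in $[T]$.
\end{definition}

\begin{lemma}\label{lem:audit}
If $\delta$ is known, then $Z=0$. Otherwise $\E Z\lesssim NL\sqrt T$.
\end{lemma}

\begin{proof}
If $\delta$ is known, then $d_j\ge\delta$ and each error is at most its radius. Now let $\delta$ be unknown. Call $t$ a \emph{clean audit} if it is the only audit in $[t,t+S_H)$ and this interval lies in $[T]$. We claim that if $t$ is a clean audit and $d_j(t+S_H)=d_j(t)$ for all $j$, then $t$ is accurate.

By \eqref{eq:H} and \eqref{eq:B}, nothing interrupts the first $H$ stages of the session started at $t$. Its estimates in stage $h\le H$ are within $\eta_h+\delta S_h\le2\eta_h$ of the means of round $t$. So an estimated difference above $\eps_h=64\eta_h$ has the correct sign, and the true difference exceeds $60\eta_h$.

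By induction and Lemma~\ref{lem:inv}, the groups that settle in these stages are the first layers of round $t$, with their correct partners, and a restricted agent never discards its best free arm. An arm $a$ that $j$ discards in stage $h$ has $w_{j,a,t}>60\eta_h$. An agent $j$ that settles in stage $h$ has $g_{j,t}>60\eta_h$. Finally, an unsettled agent $j$ keeps estimating all arms of $F_{j,t}$ that it has not discarded. Consequently, for every $j$ and $a\in F_{j,t}$, the session produces an estimate $(\hmu',h,t)$ with $h\le H$ and
\[
\eta_h\le\max\{w_{j,a,t}/60,\ \theta\}.
\]
For any earlier estimate $(\hmu,\ell,s)$ of the same arm, \eqref{eq:cons} gives
\[
|\hmu-\mu_{j,a,t}|\le\eta_\ell+\eta_h+d_j(t)(t-s+S_h)+2\eta_h\le\eta_\ell+d_j(t)(t-s)+4\eta_h .
\]
This proves the claim.

The intervals $[t,t+S_H)$ of clean audits are disjoint, and each $d_j$ increases at most $\log_2T$ times. So at most $N\log_2T$ clean audits are inaccurate. Whether $t$ is accurate depends only on the audits before $t$. Independently of these, a round $t\le T-S_H+1$ after initialization is a clean audit with probability at least $\delta_0(1-\delta_0S_H)\ge\delta_0/2$. Initialization rounds are trivially accurate. Hence
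\[
\E Z\le\frac{2N\log_2T}{\delta_0}+S_H\lesssim NL\sqrt T.\qedhere
\]
\end{proof}

\subsection{Regret in an accurate round}

An agent counts as being in a stage until that stage ends, and as settled only afterwards. Call a settled group, or the top tier of the running session, \emph{aligned} in round $t$ if all groups above it hold their $m_t$-partners. An aligned set is a layer of round $t$, and its arm set is $F_{j,t}$ for each of its members $j$.

\begin{lemma}\label{lem:group}
Let $t$ be accurate, let $Q$ be aligned, and put $g_Q=\min_{j\in Q}g_{j,t}$.
\begin{enumerate}[label=(\roman*)]
\item If $Q$ is settled, then $g_Q\le4\gamma_Q+28\theta$. If also $g_Q>28\theta$, its members hold their $m_t$-partners. A settled singleton has loss at most $28\theta$.
\item If $Q$ is the top tier of a session in stage $\ell+1\ge2$, then $g_Q\le2\eps_\ell+28\theta$. If $Q$ is a singleton, the mean of each active arm is within $2\eps_\ell+28\theta$ of the mean of its $m_t$-partner.
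\end{enumerate}
\end{lemma}

\begin{proof}
In both cases, $d_j(t)$ is the value used in the last completed meeting of $j$. We drop the indices $j,t$ and write $m$ for $m_t(j)$. If estimates of $m$ and of $a\ne m$ have radius at most $u$, then \eqref{eq:acc} and $w_m\le w_a$ give
\begin{equation}\label{eq:pair}
\big|(\hmu_a-\hmu_m)-(\mu_a-\mu_m)\big|\le2u+\tfrac2{15}w_a+8\theta .
\end{equation}

\emph{Case I: $Q$ settled and had no restricted member.} By \eqref{eq:B}, the last estimates of $j\in Q$ have radius at most $u_j=3\gamma_j/64$. By \eqref{eq:acc}, we can choose values $\nu$ with
\[
|\nu_{j,a}-\hmu_{j,a}|\le u_j,\qquad|\nu_{j,a}-\mu_{j,a,t}|\le w_{j,a,t}/15+4\theta .
\]
Since $\hat g_j=\gamma_j>2u_j$, Lemma~\ref{lem:inv} gives $\DA(Q,F;\nu)=\pi$. Moreover, $\nu$ and $\mu$ order $a$ and $m$ alike whenever $w_a>10\theta$. So a singleton has loss at most $10\theta$. If $g_Q>28\theta$, then Lemma~\ref{lem:inv} also gives $\DA(Q,F;\nu)=m_t|_Q$, so $\pi$ is correct.

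The bound on $g_Q$ is trivial if $g_Q\le28\theta$ or $\gamma_Q=1$. Otherwise, apply \eqref{eq:pair} to the agent and arm attaining $\gamma_Q$. This gives $\frac{13}{15}g_Q\le\frac{70}{64}\gamma_Q+8\theta$, which suffices.

\emph{Case II: $Q$ is the top tier in stage $\ell+1$ and $|Q|\ge2$.} There was no time-out, so the estimates of stage $\ell$ have radius at most $2\eta_\ell$. Suppose $g_Q>2\eps_\ell+28\theta$. By \eqref{eq:pair}, each $\hmu_a-\hmu_m$ has the correct sign and exceeds $\eps_\ell$ in absolute value. By Lemma~\ref{lem:inv}, $\pi=m_t|_Q$, and $Q$ would have settled. This is a contradiction.

\emph{Case III: $Q=\{j\}$ is the top tier in stage $\ell+1$, or settled while restricted in stage $\ell$.} Here $m$ is the best arm of $F=F_{j,t}$. Let $\ell_0$ be the first stage of the session whose meeting reached $\{j\}$. Put $A_{\ell_0}=F$. For $\ell_0\le h\le\ell$, let $A_{h+1}$ consist of the arms of $A_h$ whose estimate in stage $h$ is within $\eps_h$ of the largest. These are the active sets, and $A_{\ell+1}=\{\pi(j)\}$ if $j$ settled.

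In both situations $d_j(t)(t-s)\le2\eta_\ell$, so estimates of stage $h$ have radius at most $3\eta_h$. Then \eqref{eq:pair} has two consequences.
\begin{itemize}
\item If $m\in A_h$ and $a\in A_{h+1}\setminus\{m\}$, then $\frac{13}{15}w_a\le\eps_h+6\eta_h+8\theta$. So $w_a\le2\eps_h+10\theta$.
\item If $m\in A_h\setminus A_{h+1}$, then $\eps_h<6\eta_h+8\theta$, so $\eps_h<9\theta$. By the first point, every arm of $A_{h+1}$ has $w_a\le28\theta$.
\end{itemize}
The sets are nested. So for every $h$, each $a\in A_{h+1}\setminus\{m\}$ has $w_a\le2\eps_h+28\theta$, and $w_a\le28\theta$ if $m\notin A_{h+1}$. Part (ii) follows from $|A_{\ell+1}|\ge2$. For part (i), $|A_\ell|\ge2$ gives $g_Q\le4\eps_\ell+28\theta$. If $\pi(j)\ne m$, then $g_Q\le w_{\pi(j)}\le28\theta$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $t$ be accurate.
\begin{enumerate}[label=(\roman*)]
\item If $i$ is in or below a settled group $Q$, then $\Gamma_t\le4\gamma_Q+28\theta$. If $Q\ne\{i\}$, the same bound holds for $G_t$.
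\item If $i$ is settled, its loss is at most $\one\{G_t\le\eps\}+\eps\one\{\Gamma_t\le\eps\}$.
\item Let $i$ be in stage $\ell$, and put $h=\min\{\ell,H\}$. Then $\Gamma_t\le5\eps_h$. If $i$ is not restricted, then $G_t\le5\eps_h$. If $i$ is restricted and exploring, its loss is at most $\one\{G_t\le\eps\}+5\eps_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Gamma_t\le G_t$ and $28\theta<\eps$, all claims are immediate if $G_t\le28\theta$. Assume $G_t>28\theta$.

An aligned group strictly above $i$ is a layer earlier than that of $i$, so its gap is at least $G_t$. By Lemma~\ref{lem:group}(i), it holds its correct partners. By induction, every group at or above $i$ is aligned, and so is the top tier of the session if $i$ is unsettled. Each such set $Q$ satisfies $\Gamma_t\le g_Q$, and also $G_t\le g_Q$ unless $Q=\{i\}$.

Parts (i) and (ii) now follow from Lemma~\ref{lem:group}(i). Part (iii) is trivial for $\ell=1$. For $\ell\ge2$, agent $i$ is restricted exactly when the top tier is $\{i\}$. Apply Lemma~\ref{lem:group}(ii) and use $2\eps_{\ell-1}+28\theta\le5\eps_h$.
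\end{proof}

\subsection{A packing bound}

For $X\in\{\Gamma,G\}$, put $\tilde X_t=X_t\vee\eps$ and
\[
\langle f\rangle_X=\sum_{t\in I}f(\tilde X_t)\rho(\tilde X_t),\qquad
\Psi=\langle\sigma\rangle_G+\langle\kappa/x\rangle_\Gamma .
\]
Since $\Gamma_t\le G_t$ and $\eps\ge\eps_*$, we have $\Psi\le2\Phi$.

\begin{lemma}\label{lem:pack}
Let $U\subseteq I$ and $c>0$. Suppose that $|s-s'|\ge c\min\{1/\rho(\tilde X_s),1/\rho(\tilde X_{s'})\}$ for all distinct $s,s'\in U$. If $f$ is a nonnegative combination of $1$, $1/x$ and $1/x^2$, then $\sum_{s\in U}f(\tilde X_s)\lesssim(1+1/c)\langle f\rangle_X$.
\end{lemma}

\begin{proof}
Let $J_s=\{t\in I:|t-s|\le1/(4\rho(\tilde X_s))\}$. As $1/\rho\le|I|$, we have $|J_s|\ge1/(4\rho(\tilde X_s))$. By Lemma~\ref{lem:lip}, $|\tilde X_t-\tilde X_s|\le\tilde X_s/2$ on $J_s$. Hence $f(\tilde X_s)\lesssim\sum_{t\in J_s}f(\tilde X_t)\rho(\tilde X_t)$. For fixed $t$, the points $s\in U$ with $t\in J_s$ lie within $O(1/\rho(\tilde X_t))$ of $t$ and are $\Omega(c/\rho(\tilde X_t))$ apart. So there are $O(1+1/c)$ of them.
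\end{proof}

\subsection{Regret outside the first $H$ stages}

Consider accurate rounds of $I$ in which $i$ is settled, or explores in a stage $\ell>H$. By Lemma~\ref{lem:round}, the loss is at most $\one\{G_t\le5\eps\}+5\eps\one\{\Gamma_t\le5\eps\}$. By \eqref{eq:H}, we have $1\lesssim\sigma(\eps)\rho(\eps)$, and hence $\eps\lesssim\kappa\rho(\eps)/\eps$. These rounds therefore contribute $O(\Psi)$.

Next consider the meetings of $i$ in stages $\ell>H$ that contain an accurate round of $I$. Pick one such round from each. The chosen rounds have $\Gamma_t\le5\eps$ and are at least $2kn_{H+1}\ge W/2$ apart. By Lemma~\ref{lem:pack}, these meetings cost $O(q\langle1\rangle_\Gamma)=O(\Psi)$.

\subsection{Regret in the first $H$ stages of one session}

The \emph{cost} of a session involving $i$ is its loss over the accurate rounds of $I$ that it spends in stages $1,\dots,H$. The cost is at most $S_H\le2W$. Call the session \emph{external} if its top tier at the start is not $\{i\}$. Let $s$ be its first round in $I$. We claim that
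\begin{equation}\label{eq:cost}
\text{cost}\ \lesssim\ \kappa/\tilde\Gamma_s+\one\{\text{external}\}\,\sigma(\tilde G_s).
\end{equation}

Stage $1$ costs $O(\kappa)$. Suppose a stage $2\le h\le H$ contributes. By Lemmas~\ref{lem:lip} and~\ref{lem:round}(iii), $\tilde\Gamma_s\le5\eps_h+2\delta S_h\le6\eps_h$.

If $i$ is not restricted in this stage, then likewise $\tilde G_s\le6\eps_h$, and the stage costs at most $\sigma_h$. This can happen only in an external session.

If $i$ is restricted, the stage costs at most $q+10\eps_hkn_h\lesssim\kappa/\eps_h$, plus the terms $\one\{G_t\le\eps\}$. Those terms total $O(\Psi)$ over all of $I$, as above, so we count them separately and exclude them from the cost. Summing the geometric series over $h$ proves \eqref{eq:cost}.

\subsection{Total Regret}

We sum over the sessions involving $i$, according to what started them. Each argument is applied with $X=\Gamma$ and $f(x)=\kappa/x$ to all sessions, and with $X=G$ and $f=\sigma$ to external sessions.

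\emph{Boundary sessions.} The first session, and a session already running when $I$ begins, each cost $O(\Psi)$. This is Lemma~\ref{lem:pack} for a single point. All other sessions start in $I$.

\emph{Audits.} Since $\delta_0\le\rho(x)$ for $x\le1$, the expected sum of $f(\tilde X_s)$ over audits is at most $\sum_{t\in I}\delta_0f(\tilde X_t)\le\langle f\rangle_X$.

For the remaining sessions, consider the $W$ rounds before the start. Distinct deadlines are multiples of powers of two that are at least $W$, by \eqref{eq:B}. A time-out follows a complete stage of length at least $W$. So these windows are disjoint among deadlines, and also among time-outs. Sessions whose window is entirely inaccurate thus cost at most $4Z$ in total. Assume from now on that the window contains an accurate round.

\emph{Deadlines.} Let the deadline $D$ have been created by a group $Q$ that settled in stage $\ell$, with period $B$. Then $Q$ is the top tier of the new session. By \eqref{eq:B}, $B-S_\ell\ge W$, so $Q$ is settled throughout the window. Agent $i$ is in or below $Q$. Lemmas~\ref{lem:lip} and~\ref{lem:round}(i) give
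\[
X_D\le4\gamma_Q+28\theta+2\delta W\le4\gamma_Q+\eps/2,
\]
and hence $\tilde X_D\le\max\{8\gamma_Q,\eps\}$. We have $B\ge\gamma_Q/(128d)$ and $B\ge W\gtrsim1/\rho(\eps)$. Together these give $B\gtrsim1/\rho(\tilde X_D)$. Distinct deadlines with periods $B$ and $B'$ differ by at least $\min\{B,B'\}$. So Lemma~\ref{lem:pack} bounds the total by $O(\Psi)$.

\emph{Time-outs.} The window lies in a stage $\ell>H$ in which $i$ took part. If the new session is external, then $i$ was not restricted in that stage. Otherwise $\{i\}$ would have been examined first, and would have timed out itself, continued, or settled. By Lemmas~\ref{lem:lip} and~\ref{lem:round}(iii), the new start $s$ has $\tilde X_s\le6\eps$. These starts are at least $W\gtrsim1/\rho(\eps)$ apart, so Lemma~\ref{lem:pack} again gives $O(\Psi)$.

Adding the inaccurate rounds and the initialization, we obtain
\[
R_i(I)\lesssim\Phi+\E Z+(\text{length of initialization})+1 .
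\]
Since $\eps_*\le1$, we have $\Phi\ge kL\,|I|\rho(1)=kL(1+\hat\delta|I|)$. In part (a), $Z=0$ and initialization takes $N\le\Phi$ rounds. In part (b), both extra terms are $O(NL\sqrt T)$ by Lemmas~\ref{lem:board} and~\ref{lem:audit}, while $\Phi\ge kL\sqrt T$. This proves the theorem. \qed

\section{Proof of Lemma~\ref{lem:board}}

\paragraph{Audit list.} By the Chernoff bound, there are more than $K=\lceil2T\delta_0+L\rceil$ audits with probability at most $\exp((e-1)T\delta_0-K)\le1/T$. The agent with identifier $1$ is the favorite of arm $1$. It sends the list, padded to $K$ entries, to each other agent in turn. For each bit, the receiver pulls arm $1$. The sender pulls arm $1$ to send a one and arm $2$ to send a zero, and everyone else pulls arm $2$. This takes a fixed number $O(NKL)=O(N\sqrt TL)$ of rounds.

\paragraph{Meeting.} A meeting has $N$ passes of fixed length, one for each possible iteration of the loop. Agents who settle start pulling their arms at the end of their pass. In unused rounds, agents of $P$ pull any free arm. A pass has five steps.

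\begin{enumerate}
\item \emph{Free arms.} For $k$ rounds, the agents of $P$ follow the round-robin schedule. They are blocked exactly on the held arms, so they learn $F$. If $|F|=1$, then $P$ is one agent, who decides alone. Otherwise, in a round reserved for an arm $a\in F$, agents not told to pull $a$ pull another free arm.

\item \emph{Positions.} Each arm $a\in F$ gets $N$ rounds. In these, the agents of $P$ not yet accepted by $a$ pull $a$. Each agent thus learns its position within $P$ in the ranking of $a$. Number the agents by their positions at the smallest free arm. Using that arm, agent $u$ can send one bit to any agent $v>u$ in one round.

\item \emph{Top tier.} Let $z_u$ be the worst position of agent $u$ over $F$. The top tier is $\{1,\dots,v\}$ for the least $v$ with $\max_{u\le v}z_u=v$. Each agent sends its successor the running maximum, and one bit saying whether the tier has ended. After $O(N\log 2N)$ rounds, each agent knows whether it belongs to $Q$.

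\item \emph{Deferred acceptance.} For $N^2$ rounds, each member of $Q$ pulls its best estimated arm among those of $F$ (of $A$, if restricted) that have not rejected it in this step. Agents outside $Q$ cannot block them. An arm that rejects someone stays occupied, so each agent is rejected at most $N-1$ times. The process therefore ends at $\pi$.

\item \emph{Decision.} Each $j\in Q$ takes the value $0$ if $d_jS_{\ell+1}>\eta_\ell$. Otherwise it takes $1$ if $\hat g_j\le\eps_\ell$, and $2+\lfloor\log_2(\gamma_j/(64d_j))\rfloor$ if not. The last value lies in $[2,2+2\log_2T]$. The minimum over $Q$ determines both the rule that applies and $B$. All of $P$ find it by binary search, using $O(\log\log T)$ of the broadcasts described next.
\end{enumerate}

A broadcast tells all of $P$ whether some member of $Q$ holds a flag. The agents take turns in the order $v=N,\dots,1$. In its turn, agent $v$ pulls each free arm once, together with all flagged agents, and becomes flagged if it is blocked. It then sends its flag to every agent $u>v$. This takes $N(k+N)\le2Nk$ rounds.

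If nobody starts with a flag, nobody gets one. Otherwise, let $v$ be the smallest agent that is flagged at the end of its own turn. Then $v\in Q$, and all agents $u\ge v$ are flagged after that turn. Suppose $v>1$. By the minimality of $Q$, some free arm ranks an agent $u\ge v$ above an agent $u'<v$. The turn of $u'$ comes later, so $u'$ becomes flagged in it, a contradiction. Hence $v=1$ and everyone is flagged.

A pass takes $O(Nk\log\log T)$ rounds, which proves the lemma. \qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a pair $(j,a)$ with $a>j$, write $\Delta=\Delta_{j,a}$, and consider a bump with window $J$. Let $Y_J$ count the rounds of $J$ in which $j$ is matched to $a$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the full history under $\nu$ and under the bumped instance. The two means differ by at most $2\Delta$, so the chain rule gives $\mathrm{KL}(\mathbb P,\mathbb P')\le2\Delta^2\,\E_\nu Y_J$.

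In both instances, the stable partner of $j$ is always its best arm, so its regret is nonnegative in every round. Let $E$ be the event that $j$ is matched to $a$ in at least half of the $b$ middle rounds. The regret of $j$ on $J$ is at least $\Delta b/2$ on $E$ under $\nu$, and on $E^c$ under the bump. The Bretagnolle--Huber inequality \citep[Theorem 14.2]{ls} states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. Writing $R'$ for regret under the bump, we get
\begin{equation}\label{eq:bh}
R_j(J)+R'_j(J)\ge\frac{\Delta^2}{4\delta}\exp\big(-2\Delta^2\,\E_\nu Y_J\big).
\end{equation}

Let $\Lambda=\log(\Delta_{\min}^2/(8\delta M))$, which we may assume is positive. Then $\E_\nu Y_J\ge\Lambda/(2\Delta^2)$. Since $5b\le10\Delta/\delta\le T/2$, the horizon contains at least $T\delta/(20\Delta)$ disjoint windows. So under $\nu$, agent $j$ is matched to $a$ at least $T\delta\Lambda/(40\Delta_{j,a}^3)$ times in expectation.

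Agent $r$ loses at least $\min_{a\ne r}\Delta_{r,a}$ whenever some $j<r$ is matched to arm $r$, and these rounds are distinct for different $j$. It also loses $\Delta_{r,a}$ whenever it is matched to an arm $a>r$. Averaging the two resulting bounds proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:adapt}}

Suppose such an algorithm exists. Fix $\nu$, let $\Delta=\Delta_{1,2}$, and choose $\alpha$ with $(1-\beta)\vee0<\alpha<1/2$. The assumed bound with $\delta=0$ gives $R_1\le T^\alpha$ on $\nu$ for large $T$. So Agent 1 is matched to arm $2$ at most $T^\alpha/\Delta$ times in expectation.

Take $\delta=T^{\alpha-1}\ge T^{-\beta}$. There are at least $T^\alpha/(20\Delta)$ disjoint windows for bumps of $(1,2)$, so one of them has $\E_\nu Y_J\le20$. By \eqref{eq:bh} and $\alpha<1/2$, the regret on the corresponding bumped instance is $\Omega(T^{1-\alpha})$.

On that instance, the rounds outside $J$ contribute $\tilde O(T\delta)$ to $\Phi_1(\delta,[T])$, and the rounds of $J$ contribute $\tilde O(\delta^{-2/3})$. The assumed bound is therefore $\tilde O(T^\alpha+T^{2(1-\alpha)/3})=o(T^{1-\alpha})$, a contradiction. \qed

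\end{document}
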